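# Comparison Inequalities for the Tails of Exponential Integrals of Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

We ask whether a more strongly correlated Gaussian field gives heavier tails to the integral $\mathcal I=\int_T e^{X(t)-\mathrm{Var}X(t)/2}\,m(dt)$. The measure $m$ is finite and fixed, and the fields are centered and measurable with variance at most $\sigma_T^2$. We prove that $P(\mathcal I>x)$ cannot decrease under a pointwise increase of the covariance function if $x\ge e^{2\sigma_T^2/3}E\mathcal I$, or if this probability is below $1-\Phi(2\sigma_T)$. For nonnegative covariances, the same holds for $P(\mathcal I<x)$ if $x\le e^{-3\sigma_T^2/2}E\mathcal I$, or if that probability is below $1-\Phi(\sigma_T)$. All four thresholds are best possible. Beyond an explicit level, we also bound the change in the upper tail in terms of the uniform distance between two covariances. For Hölder continuous correlations, this gives a discretization whose sufficient resolution is of smaller order than the square root of the one obtained by Liu and Xu.

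## 1. INTRODUCTION

This paper studies how the tails of an exponential integral respond to a change in the correlation of the underlying field. Let $f$ be a Gaussian random field with zero mean, unit variance and correlation function $C$ on a compact set $T\subset R^d$. Given deterministic functions $\mu$ and $\sigma>0$, put

$$\mathcal I(T)=\int_T e^{\sigma(t)f(t)+\mu(t)}\,dt,\qquad w(b)=P(\mathcal I(T)>e^b).\tag{1}$$

Our question is the following. If $C(s,t)$ is increased for all $s$ and $t$, with $\mu$ and $\sigma$ fixed, must $w(b)$ increase, and from which level $b$ on?

### 1.1. Motivations

The question is suggested by the simulations of [Liu and Xu 2014], who estimate $w(b)$ for $C(s,t)=e^{-|s-t|^\alpha}$ with $\alpha=1,2$. On $[0,1]$ the correlation with $\alpha=2$ is pointwise the larger one, and it has the larger tail in every row of their tables.

The usual heuristic points the other way. A large value of $\mathcal I(T)$ is attributed to one high peak of $f$, and by the inequality of [Slepian 1962] stronger correlation makes a high peak less likely. Indeed, for continuous $f$ on a cube, $\sigma^{-1}\log\int_Te^{\sigma f(t)}dt\to\sup_Tf$ as $\sigma\to\infty$. A positive answer therefore needs a threshold that depends on the variance. The issue is whether it must depend on anything else.

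There are two practical reasons to ask. First, (1) models the value of a portfolio of lognormal assets, which is commonly stress-tested by raising correlations. This is conservative only if quantiles move in the expected direction, and for general joint laws they need not [Embrechts et al. 2002]. Second, discretizing a field perturbs its covariance, so a comparison inequality controls the bias of a simulation.

### 1.2. Literature and contribution

The convexity inequality of [Kahane 1985] states that $E\psi(\mathcal I(T))$ increases with the covariance for convex $\psi$. Comonotonic bounds for lognormal sums rest on the same convex order [Dhaene et al. 2002]. This order compares integrated tails and does not compare probabilities at a given level. [Fogarty 2026] compares the tails of convex functions of centered Gaussian vectors above the median, when the covariance matrices are ordered in the positive semidefinite sense. Two distinct matrices with the same diagonal are never so ordered, so that result does not cover a change of correlation.

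Asymptotic formulas are available for finite sums [Asmussen and Rojas-Nandayapa 2008; Gulisashvili and Tankov 2016] and for smooth homogeneous fields [Liu 2012]. For lower tails of fields with nonnegative covariance, [Komorowski and Wiśniewolski 2026] identify a logarithmic rate that is monotone in the covariance. Such formulas can order two given models far enough in the tail, but they give no level that works for all models.

We show that both tails are ordered outside a window that depends only on the mean of the integral and the maximal variance. The lower tail requires nonnegative covariances. We determine the window exactly, both on the scale of values and on the scale of probabilities. No smoothness, stationarity or bound on the dimension is needed. To our knowledge, these inequalities are new even for finite sums of lognormal variables.

The proofs draw on three existing ideas.

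- The derivative of a tail probability is written as the slope of the density of a size-biased sum. This device was used for sums of gamma variables in [Bock et al. 1987] and [Székely and Bakirov 2003].
- For the upper tail we use the concavity theorem of [Ehrhard 1983]. It is applied to the density of $\log\mathcal I(T)$ in [Liu and Xu 2014], and to moment comparisons in [Liu and Xie 2026].
- For the lower tail we use the stochastic localization of [Eldan 2013], steered so that one expectation stays fixed, as in [Klartag 2018] and [Eldan et al. 2022].

Our addition to the last method is that, when the fixed quantity is the probability of an increasing event, the process can be run so that covariances stay nonnegative. A positively correlated lognormal sum then becomes a mixture of comonotonic sums, on each of which the tail probability is under control.

Section 2 states the results and Section 3 gives examples. The theorems are proved in Section 4, and the lemmas that they use in Section 5.

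## 2. MAIN RESULTS

### 2.1. Preliminaries

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. Let $m$ be a finite nonzero Borel measure on $T$. For centered Gaussian fields $X_0$ and $X_1$ with covariance functions $\Gamma_0$ and $\Gamma_1$, define

$$\mathcal I_k=\int_T e^{X_k(t)-\Gamma_k(t,t)/2}\,m(dt),\qquad w_k(b)=P(\mathcal I_k>e^b),\qquad F_k(b)=P(\mathcal I_k<e^b).\tag{2}$$

The integral (1) corresponds to $X=\sigma f$ and $m(dt)=e^{\mu(t)+\sigma^2(t)/2}dt$. Finite sums correspond to atomic $m$. Both integrals in (2) have mean $m(T)$, and we measure levels from the mean by

$$\bar b=b-\log m(T).$$

We use the following conditions.

**A1** The fields $X_0$ and $X_1$ are jointly measurable, and $\sigma_T^2=\max_{k}\sup_{t}\Gamma_k(t,t)$ is positive and finite.

**A2** $\Gamma_0(s,t)\le\Gamma_1(s,t)$ for all $s,t\in T$.

**A3** $\Gamma_0(s,t)\ge0$ for all $s,t\in T$.

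### 2.2. The comparison inequalities

**THEOREM 2.1.** *Under A1 and A2, $w_0(b)\le w_1(b)$ whenever*

$$\bar b\ge\tfrac23\sigma_T^2\qquad\text{or}\qquad w_1(b)<\bar\Phi(2\sigma_T).$$

**THEOREM 2.2.** *Under A1–A3, $F_0(b)\le F_1(b)$ whenever*

$$\bar b\le-\tfrac32\sigma_T^2\qquad\text{or}\qquad F_1(b)<\bar\Phi(\sigma_T).$$

Let $q_k(z)$ be the $\Phi(z)$-quantile of $\mathcal I_k$. The theorems give $q_0(z)\le q_1(z)$ for $z>2\sigma_T$ and, under A3, $q_0(z)\ge q_1(z)$ for $z<-\sigma_T$. The next result shows that nothing can be gained in the thresholds.

**THEOREM 2.3.** *(i) Fix $\sigma_T>0$ and $\varepsilon>0$. Theorem 2.1 becomes false if $\frac23\sigma_T^2$ is decreased by $\varepsilon$, or if $\bar\Phi(2\sigma_T)$ is increased by $\varepsilon$. Theorem 2.2 becomes false if either $-\frac32\sigma_T^2$ or $\bar\Phi(\sigma_T)$ is increased by $\varepsilon$. In each case there is a counterexample on three points, with positive covariances that agree on the diagonal.*

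*(ii) Without A3, the conclusion of Theorem 2.2 can fail with $\sigma_T\le2$, with $\bar b$ arbitrarily negative and $F_1(b)$ arbitrarily small.*

### 2.3. Stability and discretization

We next consider covariances that are close but not ordered. For $\bar b\ge1$, define

$$v_k(b)=\frac{\bar b^{\,2}}{2|\log w_k(b)|},$$

with $v_k(b)=0$ if $w_k(b)=0$. For a single lognormal variable, $v_k(b)$ converges to the variance of its logarithm as $b\to\infty$. One may thus regard $v_k(b)$ as the variance implied by the tail at level $b$.

**THEOREM 2.4.** *Under A1, for every $b$ with $\bar b\ge\max(1,\frac23\sigma_T^2)$,*

$$|v_0(b)-v_1(b)|\le10\,\sup_{s,t\in T}|\Gamma_0(s,t)-\Gamma_1(s,t)|.$$

The lognormal case shows that the constant cannot be less than one. We have not tried to optimize it.

To apply this to (1), divide $R^d$ into cubes of side $1/N$, and fix a point of $T$ in each cube that meets $T$. Let $t^N$ be the point chosen in the cube containing $t$, and set

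$$w_N(b)=P\Big(\int_Te^{\sigma(t)f(t^N)+\mu(t)}dt>e^b\Big).$$

Only finitely many values of $f$ enter. For constant $\mu$ and $\sigma$, the integral is a Riemann sum as in [Liu and Xu 2014]. Otherwise it differs from their sum in that the deterministic functions are not frozen within a cube.

**COROLLARY 2.5.** *Suppose that $T$ has positive Lebesgue measure, that $f$, $\mu$ and $\sigma>0$ are continuous, and that for some $\kappa_H,\beta>0$*

$$|C(s,t)-C(s',t')|\le\kappa_H\big(|s-s'|^{2\beta}+|t-t'|^{2\beta}\big)\quad\text{on }T.$$

*Then there are constants $b_1$ and $\kappa_0$ such that, for all $b\ge b_1$, $\eta\in(0,1)$ and $N\ge\kappa_0\,\eta^{-1/(2\beta)}b^{1/\beta}$,*

$$\frac{|w_N(b)-w(b)|}{w(b)}\le\eta.$$

Under the same assumption on $C$, Theorem 2.3 of [Liu and Xu 2014] takes $N$ of order $|\log\eta|^{1/\beta}\eta^{-1/\beta}b^{2(1+\epsilon)/\beta}$. We do not claim that the resolution in Corollary 2.5 is necessary for a given field.

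## 3. EXAMPLES

**Powered exponential correlations.** Take $T=[0,1]$, $\sigma=1$, $\mu=0$ and $C(s,t)=e^{-|s-t|^\alpha}$. Then $m(T)=e^{1/2}$. By Theorem 2.1, $w(b)$ is nondecreasing in $\alpha\in(0,2]$ for every $b\ge7/6$. By Theorem 2.2, so is $P(\mathcal I(T)<e^b)$ for every $b\le-1$.

This accounts for the ordering in Table I of [Liu and Xu 2014], where the estimates at $b=7$ are $1.80\times10^{-15}$ and $8.27\times10^{-14}$. For their Table II, $m(T)\le e^{1/2}(e-1)$, so the ordering holds for $b\ge1.71$. Since $e^{-|s-t|^\alpha}\le e^{-|s_1-t_1|^\alpha}$ on $[0,1]^2$, the tail on the square is at most the tail on the interval for $b\ge7/6$. This agrees with their Table III.

**Portfolios.** Consider any number of jointly lognormal assets, held with positive weights, whose log-returns have standard deviation at most $0.3$. Raising correlations cannot lower any quantile of the portfolio value at a level above $\Phi(0.6)\approx0.726$. If the correlations are nonnegative, it cannot raise any quantile at a level below $\bar\Phi(0.3)\approx0.382$.

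**Digital Asian options.** Let $X$ be $s$ times a Brownian motion on $[0,\tau]$, so that $\Gamma(t,t')=s^2\min(t,t')$. In the Black–Scholes model, the price of a digital call on the arithmetic average is then nondecreasing in the volatility $s\in(0,s_1]$, provided that the strike is at least $e^{2s_1^2\tau/3}$ times the expected average.

## 4. PROOF OF THE THEOREMS

Each lemma is stated where it is first needed and proved in Section 5. After dividing $m$ by $m(T)$, we assume that $m(T)=1$, so that $\bar b=b$.

A *finite model* consists of weights $m_1,\dots,m_n>0$ with sum one and a vector $X\sim N(0,\Gamma)$, where $\Gamma$ is positive definite. Throughout this section, $\sigma^2$ denotes an upper bound for the variances in the finite models considered. We write

$$Y_i=m_ie^{X_i-\Gamma_{ii}/2},\qquad S=\sum_iY_i,\qquad W(x)=P(S>x),\qquad p=-W'.$$

These objects are smooth. If $V\sim N(\nu,\Gamma)$, then $P(\sum e^{V_i}>e^b)$ is the mass that $N(\nu-b\mathbf 1,\Gamma)$ gives to the fixed set $\{\sum e^{y_i}>1\}$. Hence it is infinitely differentiable in $(b,\nu,\Gamma)$. The density of $\log\sum e^{V_i}$ is also strictly positive, because this variable is normal with a fixed positive variance given the differences $V_i-V_1$.

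**LEMMA 4.1.** *Under A1, there are points $t_1,t_2,\dots\in T$ such that, for $k=0,1$, the sum $S_{k,n}$ of the finite model with weights $1/n$ and covariance $[\Gamma_k(t_i,t_j)]_{i,j\le n}+n^{-1}I$ converges in distribution to $\mathcal I_k$.*

This approximation preserves A2 and A3. It does not increase the uniform distance between the covariances, and its variances are at most $\sigma_n^2=\sigma_T^2+1/n$.

In a finite model, let $P_{ij}$ be the probability measure proportional to $Y_iY_j\,dP$, and let $p_{ij}$ be the density of $S$ under $P_{ij}$. Under $P_{ij}$, the vector $X$ has covariance $\Gamma$ and mean $(\Gamma_{il}+\Gamma_{jl})_{l\le n}$. Define

$$K_{ij}(x)=-m_im_je^{\Gamma_{ij}}\,p_{ij}'(x).$$

**LEMMA 4.2.** *Consider two finite models with the same weights and covariances $\Gamma_0$ and $\Gamma_1$. Let $\Delta=\Gamma_1-\Gamma_0$ and $\Gamma_\theta=\Gamma_0+\theta\Delta$ for $\theta\in[0,1]$. Then, in the model with covariance $\Gamma_\theta$,*

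$$\partial_\theta W_\theta(x)=\frac12\sum_{i,j}\Delta_{ij}K_{ij}(x),\qquad\sum_{i,j}K_{ij}(x)=-\big(x^2p(x)\big)'.\tag{3}$$

Everything now depends on which side of the modes of $p_{ij}$ the point $x$ lies.

**LEMMA 4.3.** *In a finite model, $p'_{ij}(x)\le0$ for all $i,j$ if $x\ge e^{2\sigma^2/3}$ or $W(x)\le\bar\Phi(2\sigma)$.*

**PROOF OF THEOREM 2.1.** We start with finite models and $\Delta_{ij}\ge0$. By Lemmas 4.2 and 4.3, $\partial_\theta W_\theta(x)\ge0$ if $x\ge e^{2\sigma^2/3}$ or $W_\theta(x)\le\bar\Phi(2\sigma)$. In the first case, $W_0(x)\le W_1(x)$ follows at once.

Suppose instead that $W_1(x)<\bar\Phi(2\sigma)$. If $W_\theta(x)\ge\bar\Phi(2\sigma)$ for some $\theta$, let $\theta_*$ be the largest such $\theta$. Then $W_\theta(x)$ is nondecreasing on $[\theta_*,1]$, which contradicts $W_1(x)<\bar\Phi(2\sigma)$. Thus $W_\theta(x)<\bar\Phi(2\sigma)$ for all $\theta$, and again $W_0(x)\le W_1(x)$.

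For general fields, let $b$ satisfy one of the two hypotheses, and let $b'>b$ be a continuity point of $w_0$ and $w_1$. For large $n$, the models of Lemma 4.1 satisfy the corresponding hypothesis at $x=e^{b'}$ with $\sigma=\sigma_n$. Hence $w_0(b')\le w_1(b')$. Let $b'\downarrow b$ and use right continuity. ∎

The next lemma describes the shape of the density of a lognormal sum. Its first part is sharp, since the mode of a single lognormal variable is its $\bar\Phi(\sigma)$-quantile.

**LEMMA 4.4.** *Let $V\sim N(\nu,\Gamma)$, with $\nu$ arbitrary, $\Gamma$ positive definite and $\Gamma_{ii}\le\sigma^2$. Let $p$ be the density of $S=\sum_ie^{V_i}$, and let $x>0$.*

*(i) If all entries of $\Gamma$ are nonnegative and $P(S<x)\le\bar\Phi(\sigma)$, then $p'\ge0$ on $(0,x]$.*

*(ii) If $P(S>x)\le\bar\Phi(\max(1,\sigma/3))$, then $p''\ge0$ on $[x,\infty)$.*

**PROOF OF THEOREM 2.2.** Again we start with finite models. All entries of $\Gamma_\theta$ are nonnegative, so passing from $P$ to $P_{ij}$ shifts every coordinate of $X$ upward. Therefore $P_{ij}(S<x)\le P(S<x)$. By Lemma 4.4(i), applied under $P_{ij}$, and by (3),

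$$\partial_\theta\{1-W_\theta(x)\}\ge0\qquad\text{whenever}\qquad1-W_\theta(x)\le\bar\Phi(\sigma).\tag{4}$$

If $1-W_1(x)<\bar\Phi(\sigma)$, the argument with $\theta_*$ above gives $1-W_0(x)\le1-W_1(x)$.

Suppose instead that $x\le e^{-3\sigma^2/2}$. Jensen's inequality gives $\log S\ge\sum m_iX_i-\sigma^2/2$, and $\sum m_iX_i$ has variance at most $\sigma^2$. Hence

$$1-W_\theta(x)\le P\Big(\sum m_iX_i<-\sigma^2\Big)\le\bar\Phi(\sigma)$$

for every $\theta$, and (4) gives the same conclusion.

For general fields, apply Lemma 4.1 at continuity points $b'<b$ of $F_0$ and $F_1$. Then let $b'\uparrow b$ and use left continuity. ∎

**PROOF OF THEOREM 2.3.** (i) Write $\sigma=\sigma_T$, and fix $0<\alpha\le\sigma$ and $0<\rho<1$. Consider the finite model with weights $(1-2\delta,\delta,\delta)$ and coordinates

$$\alpha Z,\qquad\sigma\big(\rho Z+\sqrt{1-\rho^2}\,U_2\big),\qquad\sigma\big(\rho Z+\sqrt{1-\rho^2}\,U_3\big).$$

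Here $Z,U_2,U_3$ are standard normal, $Z$ is independent of $(U_2,U_3)$, and $U_2$ and $U_3$ have correlation $\theta/2$. All covariances are positive. Only $\Gamma_{23}=\Gamma_{32}$ depends on $\theta$, and it increases with $\theta$. By (3), $\partial_\theta W_\theta(x)$ has the sign of $-p'_{23}(x)$.

Take $\theta=0$ and let $\delta\to0$. Under $P_{23}$, the law of $S$ converges to the lognormal law with parameters $2\alpha\sigma\rho-\alpha^2/2$ and $\alpha^2$. Its density is strictly increasing before, and strictly decreasing after, the point $x_*$ given by

$$\log x_*=2\alpha\sigma\rho-\tfrac32\alpha^2.$$

Under $P$, the function $W_0$ converges uniformly to a continuous tail function, whose value at $x_*$ is $\bar\Phi(2\sigma\rho-\alpha)$.

Concavity and convexity on an interval are preserved by pointwise limits of distribution functions. So, given any neighborhood of $x_*$, for all small $\delta$ it contains points $x_-<x_*<x_+$ with $p'_{23}(x_-)>0>p'_{23}(x_+)$. For small $\theta>0$, we then have

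$$W_\theta(x_-)<W_0(x_-),\qquad1-W_\theta(x_+)<1-W_0(x_+).$$

The first inequality violates the conclusion of Theorem 2.1, and the second violates that of Theorem 2.2. It remains to choose the parameters.

- For $\alpha=2\sigma/3$ and $\rho\to1$, we have $\log x_*\to\frac23\sigma^2$.
- For $\alpha\to0$ and $\rho\to1$, we have $2\sigma\rho-\alpha\to2\sigma$.
- For $\alpha=\sigma$ and $\rho\to0$, we have $\log x_*\to-\frac32\sigma^2$ and $2\sigma\rho-\alpha\to-\sigma$.

This proves all four assertions.

(ii) Take two points with masses $1$ and $\delta$, on which $X_0$ equals $Z$ and $-Z$. Then $\mathcal I_0=e^{b_*}\cosh(Z-\zeta)$, where $e^{b_*}=2\sqrt{\delta/e}$ and $\zeta=\frac12\log\delta$. For $b>b_*$,

$$F_0(b)=\Phi(\zeta+s)-\Phi(\zeta-s),\qquad\text{where }s>0\text{ and }\log\cosh s=b-b_*.$$

Thus $F_0(b)=H(\sqrt{b-b_*})$, with $H$ smooth, $H(0)=0$ and $H'(0)>0$. It follows that $F_0''(b)+F_0'(b)<0$ for $b$ slightly above $b_*$.

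Let $X_1=X_0+\sqrt\epsilon Z'$, with $Z'$ an independent standard normal variable. Then A2 holds, and as $\epsilon\to0$,

$$F_1(b)=EF_0\big(b+\tfrac\epsilon2-\sqrt\epsilon Z'\big)=F_0(b)+\tfrac\epsilon2\{F_0''(b)+F_0'(b)\}+o(\epsilon).$$

So $F_1(b)<F_0(b)$ for small $\epsilon$. Choosing $\delta$ small and then $b$ close to $b_*$ makes $\bar b$ as negative, and $F_0(b)$ as small, as we wish. ∎

**PROOF OF THEOREM 2.4.**

*The main idea.* At the levels considered, all the $K_{ij}$ are nonnegative. By (3), the effect of an arbitrary perturbation is then dominated by that of a constant one, which involves only $p'$. Convexity of $p$ bounds $p'$ by a nearby tail probability.

*The technical proof.* We need one more estimate.

**LEMMA 4.5.** *In a finite model, for $b>0$ and $0\le\lambda\le1$,*

$$W(e^b)\le\bar\Phi(\sqrt{2b}),\qquad W(e^{\lambda b})\le W(e^b)^{\lambda^2}.$$

Consider two finite models with the same weights and $\max|\Delta_{ij}|\le\epsilon$. Let $b\ge\max(1,\frac23\sigma^2)$ and $x=e^b$. By Lemmas 4.2 and 4.3,

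$$|\partial_\theta W_\theta(x)|\le\frac\epsilon2\sum_{i,j}K_{ij}(x)\le-\frac\epsilon2\,x^2p'(x).\tag{5}$$

Put $\ell=-\log W_\theta(x)$. Since $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, Lemma 4.5 gives $\ell\ge b\ge1$. Set

$$\lambda=1-\frac1{2\ell}\ge\frac12,\qquad y=e^{\lambda b}.$$

By Lemma 4.5, $W_\theta(y)\le\bar\Phi(\sqrt b)\le\bar\Phi(\max(1,\sigma/3))$. Hence Lemma 4.4(ii) shows that $-p'$ is nonincreasing on $[y,x]$. By Taylor's formula,

$$W_\theta(y)=W_\theta(x)+(x-y)p(x)-\int_y^x(s-y)p'(s)\,ds\ge-\frac{(x-y)^2}2\,p'(x).$$

Lemma 4.5 also gives $W_\theta(y)\le e^{-\lambda^2\ell}\le e\,W_\theta(x)$. Moreover, since $b/(2\ell)\le1/2$,

$$\frac{x-y}x=1-e^{-b/(2\ell)}\ge\frac{3b}{8\ell}.$$

Substituting these bounds in (5), we find

$$|\partial_\theta\ell|\le\frac{64e}9\cdot\frac{\epsilon\,\ell^2}{b^2},\qquad\text{and so}\qquad\Big|\partial_\theta\frac{b^2}{2\ell}\Big|\le\frac{32e}9\,\epsilon<10\epsilon.$$

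Integration over $\theta$ proves the theorem for finite models. For general fields, apply Lemma 4.1 at continuity points $b'>b$ of $w_0$ and $w_1$, and let $b'\downarrow b$. The limits are justified because all the probabilities involved are at most $\bar\Phi(\sqrt2)$, and $1/|\log w|$ is continuous on $[0,\bar\Phi(\sqrt2)]$. ∎

**PROOF OF COROLLARY 2.5.** Take $X_0(t)=\sigma(t)f(t)$, $X_1(t)=\sigma(t)f(t^N)$ and $m(dt)=e^{\mu(t)+\sigma^2(t)/2}dt$. Then $w_0=w$ and $w_1=w_N$, and the covariances differ by at most

$$\epsilon=2\kappa_H\sigma_T^2\big(\sqrt d/N\big)^{2\beta}.$$

Choose a set $B\subset T$ of positive measure, small enough that $C\ge1/2$ on $B\times B$. The $m$-average of $X_0$ over $B$ is a normal variable of positive variance. By Jensen's inequality, $\log\mathcal I_0$ is at least this average minus a constant. Hence there are $v_*>0$ and $b_1\ge1$ such that $v_0(b)\ge v_*$ and $\max(1,\frac23\sigma_T^2)\le\bar b\le2b$ for $b\ge b_1$.

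If $\kappa_0$ is large, then $10\epsilon\le v_*/2$, and Theorem 2.4 gives

$$\Big|\log\frac{w_N(b)}{w(b)}\Big|=\frac{\bar b^{\,2}}2\cdot\frac{|v_0(b)-v_1(b)|}{v_0(b)v_1(b)}\le\frac{40\,\epsilon\,b^2}{v_*^2}\le\frac\eta2.$$

The claim follows from $e^{\eta/2}-1\le\eta$. ∎

## 5. PROOFS OF LEMMAS

We use the following form of the theorem of [Ehrhard 1983]; see also Theorem 4.4.1 of [Bogachev 1998].

**LEMMA 5.1 (EHRHARD).** *If $V$ is a Gaussian vector and $G$ is a convex function, then $b\mapsto\Phi^{-1}(P(G(V)\le b))$ is concave.*

In a finite model, define $Q$ by $P(\log S\le Q(z))=\Phi(z)$, and define $Q_{ij}$ in the same way under $P_{ij}$. These functions are smooth and have positive derivatives. They are convex by Lemma 5.1, because $\log S$ is a convex function of $X$. Note that $\log S$ has the law of $Q(Z)$ for a standard normal $Z$.

**PROOF OF LEMMA 4.1.** Draw $t_1,t_2,\dots$ independently from $m$, and independently of the fields. Since $\mathcal I_k$ is almost surely finite, the strong law of large numbers gives

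$$\frac1n\sum_{i\le n}e^{X_k(t_i)-\Gamma_k(t_i,t_i)/2}\to\mathcal I_k\quad\text{almost surely}.$$

By Fubini's theorem, one deterministic sequence has this property for both values of $k$. Adding $n^{-1}I$ to the covariance multiplies the terms by independent copies of $e^{Z/\sqrt n-1/(2n)}$. This changes the average by at most $E|e^{Z/\sqrt n-1/(2n)}-1|$ in $L^1$, which tends to zero. ∎

**PROOF OF LEMMA 4.2.** Let $\chi$ be smooth with compact support in $(0,\infty)$, and put $\psi(x)=\int_0^x\chi$. Then $E\psi(S)=\int\chi(x)W_\theta(x)\,dx$.

The vector $(\log Y_i)$ is Gaussian. Its covariance has derivative $\Delta$ in $\theta$, and its $i$th mean has derivative $-\Delta_{ii}/2$. The heat equation for the Gaussian density therefore gives

$$\partial_\theta E\psi(S)=\frac12\sum_{i,j}\Delta_{ij}E\big[Y_iY_j\psi''(S)+1_{\{i=j\}}Y_i\psi'(S)\big]-\frac12\sum_i\Delta_{ii}E[Y_i\psi'(S)].$$

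The terms with $\psi'$ cancel. Since $EY_iY_j=m_im_je^{\Gamma_{ij}}$, an integration by parts gives $E[Y_iY_j\chi'(S)]=\int\chi K_{ij}$. As $\chi$ is arbitrary and both sides are continuous in $x$, the first identity in (3) follows.

For the second, $\sum Y_iY_j=S^2$ implies $\sum m_im_je^{\Gamma_{ij}}p_{ij}(x)=x^2p(x)$, and we differentiate. ∎

**PROOF OF LEMMA 4.3.** The likelihood ratio is $dP_{ij}/dP=e^{rZ-r^2/2}$, where $r^2=\mathrm{Var}(X_i+X_j)\le4\sigma^2$ and $Z=(X_i+X_j)/r$. By the Neyman–Pearson lemma, an event of $P$-probability $\Phi(y)$ has $P_{ij}$-probability at least $\Phi(y-r)$. This is the Gaussian shift inequality; see [Kuelbs and Li 1998]. Consequently,

$$Q(y)\ge Q_{ij}(y-2\sigma)\qquad\text{for all }y.\tag{6}$$

Suppose that $p'_{ij}(x)>0$. We show that both hypotheses of the lemma fail. Write $\log x=Q_{ij}(z)$ and $a=Q_{ij}'(z)>0$. We have

$$p_{ij}\big(e^{Q_{ij}(z)}\big)=\frac{\varphi(z)}{e^{Q_{ij}(z)}Q_{ij}'(z)}.$$

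The logarithmic derivative of the right side is $-(z+a+Q_{ij}''(z)/a)$, and $Q_{ij}''\ge0$. Hence $p_{ij}'(x)>0$ forces

$$z<-a<0.\tag{7}$$

By (6) and (7), $\log x<Q_{ij}(0)\le Q(2\sigma)$. That is, $W(x)>\bar\Phi(2\sigma)$.

Next, (6) and the convexity of $Q_{ij}$ give $Q(y)\ge\log x+a(y-2\sigma-z)$ for all $y$. Using (7) once more,

$$1=ES=Ee^{Q(Z)}\ge x\,e^{-2\sigma a-az+a^2/2}>x\,e^{-2\sigma a+3a^2/2}\ge x\,e^{-2\sigma^2/3}.$$

Thus $x<e^{2\sigma^2/3}$. ∎

The proof of Lemma 4.4 rests on the following decomposition into one-dimensional Gaussian laws.

**LEMMA 5.2.** *Let $V\sim N(\nu,\Gamma)$ with $\Gamma$ positive definite, let $S=\sum e^{V_i}$, and fix $x>0$. There are random vectors $a,c\in R^n$ with the following properties, where $\xi$ is an independent standard normal variable and $h(\xi)=\sum_ie^{a_i+c_i\xi}$.*

1. *$a+c\,\xi$ has the law of $V$, and $c_i^2\le\Gamma_{ii}$ for every $i$.*
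2. *Almost surely, $P(h(\xi)>x\mid a,c)\le P(S>x)$ and $P(h(\xi)<x\mid a,c)\le P(S<x)$.*
3. *If all entries of $\Gamma$ are nonnegative, then all $c_i$ are nonnegative.*

**PROOF OF LEMMA 5.2.** For $a\in R^n$ and positive definite $A$, let $g(a,A)$ be the mass that $N(a,A)$ gives to $\{y:\sum e^{y_i}>x\}$. Put $u=\nabla_ag$. The coordinates of $u$ are nonnegative, because the set is increasing. Their sum is the density of $\log\sum e^{y_i}$ at $\log x$ under $N(a,A)$, so $u\ne0$. Define

$$\omega=\frac{A^{1/2}u}{|A^{1/2}u|},\qquad R=A^{1/2}(I-\omega\omega^\top),\qquad D=RR^\top=A-\frac{(Au)(Au)^\top}{u^\top Au}.$$

These are smooth functions of $(a,A)$. For a standard Brownian motion $B_s$ in $R^n$, consider

$$da_s=R\,dB_s,\qquad dA_s=-D\,ds,\qquad(a_0,A_0)=(\nu,\Gamma).\tag{8}$$

*Existence and convergence.* Write $\preceq$ for the positive semidefinite order. Since $0\preceq D\preceq A$, we have $e^{-s}\Gamma\preceq A_s\preceq\Gamma$. The quadratic variation of $a_s$ is $\Gamma-A_s$, which is bounded. Hence the solution of (8) exists for all $s$, and $a_s$ converges almost surely to a limit $a$. The matrices $A_s$ decrease to a limit $A_\infty$.

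We have $\int_0^\infty\mathrm{tr}D\,ds\le\mathrm{tr}\,\Gamma$, while

$$\mathrm{tr}D=\mathrm{tr}A-\omega^\top A\omega\ge\mathrm{tr}A-\lambda_{\max}(A).$$

Thus $\mathrm{tr}A_\infty=\lambda_{\max}(A_\infty)$, and $A_\infty$ has rank at most one. Write $A_\infty=cc^\top$, taking the first nonzero coordinate of $c$, if there is one, to be positive. Clearly $c_i^2\le\Gamma_{ii}$.

*Properties 1 and 2.* For a bounded Borel function $H$, let $P_H(a,A)=\int H\,dN(a,A)$. By the heat equation, the drift of $A_s$ cancels the second-order term in Itô's formula. Therefore

$$dP_H(a_s,A_s)=(\nabla_aP_H)^\top R\,dB_s,$$

and $P_H(a_s,A_s)$ is a bounded martingale. Almost surely, $N(a_s,A_s)$ converges weakly to $N(a,cc^\top)$. Taking $H$ bounded and continuous and letting $s\to\infty$ proves property 1.

Since $u^\top R=0$, the process $g(a_s,A_s)$ is constant and equals $P(S>x)$. The mass of $\{\sum e^{y_i}<x\}$ is then constant as well, and equals $P(S<x)$. Both sets are open, so weak convergence gives property 2.

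*Property 3.* Fix a path of (8) and a bounded time interval. We have

$$\frac d{ds}\big(e^sA_s\big)=e^s\,\frac{(A_su_s)(A_su_s)^\top}{u_s^\top A_su_s}.\tag{9}$$

Let $\gamma(s)$ be the largest negative part of an entry of $A_s$. On the interval, $A_s$ and $u_s$ are bounded, and the denominator in (9) is bounded away from zero.

Because $u_s$ has nonnegative coordinates, the negative part of each coordinate of $A_su_s$ is at most a constant times $\gamma(s)$. The same is then true of each entry of the right side of (9). If $\Gamma$ has nonnegative entries, integrating (9) gives

$$\gamma(s)\le\kappa\int_0^s\gamma(s')\,ds'$$

for some finite $\kappa$. By Gronwall's lemma, $\gamma\equiv0$. Hence $c_ic_j\ge0$ for all $i,j$, and our choice of sign gives $c_i\ge0$. ∎

**PROOF OF LEMMA 4.4.** Take $a$, $c$ and $h$ from Lemma 5.2. Since $|c_i|\le\sigma$, we have

$$h''\ge0,\qquad|h'''|\le\sigma h'',\qquad\text{and}\qquad h''\le\sigma h'\ \text{ if all }c_i\ge0.\tag{10}$$

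Where $h'>0$, write $r=h''/h'$.

(i) Let $\chi\ge0$ be smooth with compact support in $(0,x)$. Since $E\chi'(S)=-\int\chi p'$, it suffices to show that $E\chi'(S)\le0$. By property 1, it is enough to show $\int\chi'(h(\xi))\varphi(\xi)\,d\xi\le0$ for almost every $(a,c)$.

By property 2 and the continuity of $h$, together with the monotonicity supplied by property 3, we have $h(\xi)\ge x$ for $\xi\ge-\sigma$. If $c=0$, the integral therefore vanishes. Otherwise $h'>0$, and integration by parts gives

$$\int\chi'(h)\,\varphi\,d\xi=\int_{-\infty}^{-\sigma}\chi(h)\,\frac\varphi{h'}\,(\xi+r)\,d\xi.$$

There is no boundary term at $-\infty$, because $h'(\xi)\ge h'(0)e^{\sigma\xi}$ for $\xi\le0$. By (10), $r\le\sigma$, so the integrand is nonpositive.

(ii) Let $\chi\ge0$ be smooth with compact support in $(x,\infty)$. Since $E\chi''(S)=\int\chi p''$, it suffices to show $\int\chi''(h(\xi))\varphi(\xi)\,d\xi\ge0$ for almost every $(a,c)$.

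Put $z_*=\max(1,\sigma/3)$. The function $h$ is convex, and by property 2 the set $\{h>x\}$ has Gaussian measure at most $\bar\Phi(z_*)$. This set is therefore the union of two open half-lines, each possibly empty, contained in $(z_*,\infty)$ and $(-\infty,-z_*)$.

On the right half-line $J$, convexity gives $h'>0$ and $h\to\infty$. Hence $\chi\circ h$ has compact support in $J$. Two integrations by parts yield

$$\int_J\chi''(h)\,\varphi\,d\xi=\int_J\chi(h)\,\frac\varphi{(h')^2}\Big(\xi^2-1+3\xi r+3r^2-\frac{h'''}{h'}\Big)d\xi.$$

By (10), the expression in parentheses is at least $\xi^2-1+(3\xi-\sigma)r$, which is nonnegative for $\xi\ge z_*$. The left half-line is handled by replacing $c$ with $-c$. ∎

**PROOF OF LEMMA 4.5.** For $b\ge0$, put $z=Q^{-1}(b)$ and $a=Q'(z)>0$. The tangent line of $Q$ at $z$ gives

$$1=Ee^{Q(Z)}\ge e^{b-az+a^2/2}.$$

Thus $b\le az-a^2/2$. This forces $z>0$ and $b\le z^2/2$, which proves the first bound.

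In particular $Q^{-1}(0)>0$, so the concavity of $Q^{-1}$ gives $Q^{-1}(\lambda b)\ge\lambda z$. Let $\Lambda=-\log\bar\Phi$. The standard bounds $\varphi(z)/\bar\Phi(z)\le z+1/z$ and $\bar\Phi(z)\le\frac12e^{-z^2/2}$ imply

$$z\Lambda'(z)\le z^2+1\le2\Lambda(z)\qquad(z>0).$$

Hence $\Lambda(z)/z^2$ is nonincreasing, and $\Lambda(\lambda z)\ge\lambda^2\Lambda(z)$. It follows that

$$W(e^{\lambda b})\le\bar\Phi(\lambda z)\le\bar\Phi(z)^{\lambda^2}=W(e^b)^{\lambda^2}.\qquad∎$$
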